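# A Short Proof of the Huang–Vontobel Theorem on the Bethe Free Energy Function and the Sum-Product Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeros in the local functions of a factor graph can push the minimum of the Bethe free energy function to the boundary of its domain, where the classical link to the sum-product algorithm (SPA) no longer applies. For normal factor graphs with finite alphabets, non-negative local functions, and positive partition function, Huang and Vontobel proved that this minimum equals the value of a dual minimax problem. They also proved that every optimizing dual sequence has a subsequence along which the beliefs tend to a global minimizer, while the messages and their SPA updates, restricted to the minimizer's edge supports, tend to a common limit. We give a short, self-contained proof of this theorem. It rests on one identity for relative entropies and on the perturbation of one dual variable, and it invokes no minimax or strong-duality theorem.

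## I. Introduction

This paper concerns standard normal factor graphs (S-NFGs), in which variables sit on edges and local functions are non-negative [1], [2]. The sum-product algorithm (SPA) estimates the marginals and the partition function of such a graph by passing messages. Yedidia *et al.* [3] identified its fixed points with positive beliefs as the interior stationary points of the Bethe free energy function, and Heskes [4] recast the minimization of that function as a minimax problem.

Hard constraints, such as parity checks, can put the minimum on the boundary. Huang and Vontobel [5] treated this case for all S-NFGs with finite alphabets and positive partition function. Their main result, consisting of Theorem 57, Proposition 59, and Theorem 61 of [5], says the following.

1. The minimax value equals the minimum of the Bethe free energy function, whether or not the outer variables may vanish.
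2. Every optimizing sequence for the minimax problem has a subsequence whose beliefs converge to a global minimizer.
3. Deleting the edge symbols to which this minimizer gives probability zero leaves the minimum unchanged.
4. Along a further subsequence, the messages on the remaining symbols converge to an SPA fixed point, in the sense that the normalized messages and their updates have the same limit.

We know of no proof of the whole result other than the one in [5]. Three other works are close to it.

- Riegler *et al.* [6] allow hard constraints, but consider stationary points whose beliefs are positive on the supports of the local functions.
- Straszak and Vishnoi [7] derive a different max-inf formula for binary alphabets from strong duality for entropy maximization. That formula concerns the optimal value and not the messages.
- Chertkov *et al.* [8] relate the optimum to an SPA fixed point for binary alphabets and positive local functions.

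### A. Outline of the Proof

We prove statements 1–4 under the assumptions of [5] (Theorem 13). There are three steps.

1. At a locally consistent belief vector, the primal and dual objectives differ by relative entropies (Lemma 6).
2. A limit of beliefs along an optimizing sequence is locally consistent, since otherwise changing one dual variable would improve the dual objective (Lemma 11). Inserting this limit into the identity gives strong duality and the optimality of the limit together.
3. An SPA update multiplies each retained message entry by a ratio that tends to one (Lemma 12).

The saving comes from the order of operations in the second step. In [5], the Bethe free energy function is evaluated at the current beliefs, which are not yet consistent. This leaves a term in which vanishing consistency errors multiply possibly unbounded dual variables [5, Eq. (129)]. That term is controlled by an additional line search and a third sequence index. We pass to the limiting beliefs first, so the term never appears.

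| Task | In [5] | Here |
|---|---|---|
| Duality with positive outer variables | Conjugate of the entropy, Sion's theorem (App. C) | By-product of the second step |
| Local consistency of the limit | Taylor expansion, Hessian bounds (App. Q) | One scalar derivative |
| Unbounded dual variables | Line search, boundedness estimates, case analysis (Apps. O, P, R) | No argument needed |
| Convergence of messages | Explicit error bounds (App. S) | Limit of one ratio |

Corollary 14 translates Theorem 13 into the three-index notation of [5]. Corollary 15, which is not needed for the theorem, shows that every local minimizer is approached in the same way.

Several ingredients are borrowed. The dual problem is due to Heskes [4], in the form given in [5]. Lemma 6 is a relative-entropy form of the reparameterization property of messages [9]. Applying a divergence identity to a limit of exponential-family distributions is a familiar device from the theory of I-projections, as in Csiszár [10] and Della Pietra *et al.* [11]. The ratio in the third step already appears in [5, App. S]. Our contribution is to combine these ideas into a direct proof for the non-convex Bethe problem.

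Sections II and III introduce the SPA and the two optimization problems. Section IV gives an example, and Section V proves the theorem.

### B. Notation

All alphabets are finite, and $[S]$ equals $1$ if the statement $S$ holds and $0$ otherwise. In a sum weighted by a probability mass function (PMF), terms of weight zero are omitted. The relative entropy of two PMFs is $D(p\|q)\triangleq\sum_x p(x)\log\bigl(p(x)/q(x)\bigr)$.

For fixed $p$, the map $q\mapsto D(p\|q)$ is continuous from the compact probability simplex to $[0,\infty]$ and vanishes only at $p$. Hence

$$
D(p\|q^{(t)})\to0\quad\Longleftrightarrow\quad q^{(t)}\to p. \tag{1}
$$

## II. S-NFGs and the Sum-Product Algorithm

**Definition 1.** An S-NFG $\mathsf N$ is a finite graph with function nodes $\mathcal F=\{f_1,f_2,\dots\}$ and edge set $\mathcal E$, together with the following data.

1. Each edge $e=(f_i,f_j)$, $i<j$, carries a variable $x_e$ with alphabet $\mathcal X_e$. Parallel edges are allowed.
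2. Each node $f$, with incident edges $\partial f$, carries a local function $f(\boldsymbol x_f)\ge0$ of $\boldsymbol x_f=(x_e)_{e\in\partial f}$. Its support is denoted by $\mathcal X_f$.

**Assumption 2.** The partition function $\sum_{\boldsymbol x}\prod_f f(\boldsymbol x_f)$ of $\mathsf N$ is positive.

**Definition 3.** Let $\boldsymbol\mu$ be a collection of messages $\mu_{e\to f}:\mathcal X_e\to\mathbb R_{\ge0}$, one for each $f\in\mathcal F$ and $e\in\partial f$. If $e$ has ends $f$ and $h$, in either order, put

$$
U_{e\to f}(x_e)\triangleq\sum_{\boldsymbol z_h:\,z_e=x_e}h(\boldsymbol z_h)\prod_{e'\in\partial h\setminus\{e\}}\mu_{e'\to h}(z_{e'}),
\qquad
C_{e\to f}\triangleq\sum_{x_e}U_{e\to f}(x_e). \tag{2}
$$

When all $C_{e\to f}$ are positive, the SPA update $\mathrm{SPA}_{\mathsf N}(\boldsymbol\mu)$ is the collection of messages $U_{e\to f}/C_{e\to f}$. The *fixed-point equations* of $\mathsf N$ are

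$$
U_{e\to f}=C_{e\to f}\cdot\mu_{e\to f},\qquad f\in\mathcal F,\ e\in\partial f. \tag{3}
$$

Wherever the update is defined, they say that $\mathrm{SPA}_{\mathsf N}(\boldsymbol\mu)=\boldsymbol\mu$.

## III. The Primal and Dual Formulations

### A. The Primal Formulation

**Definition 4.** A *belief vector* $\boldsymbol\beta=(\beta_f)_{f}$ consists of a PMF $\beta_f$ on $\mathcal X_f$ for each $f$. Write $\beta_{f,e}$ for the marginal of $\beta_f$ on $x_e$, and put $\beta_e\triangleq(\beta_{f_i,e}+\beta_{f_j,e})/2$ for $e=(f_i,f_j)$.

1. The *local marginal polytope* $\mathcal B(\mathsf N)$ consists of the belief vectors with $\beta_{f_i,e}=\beta_{f_j,e}$ on every edge.
2. The *Bethe free energy function* and its minimum are

$$
F_{\mathrm p}(\boldsymbol\beta)\triangleq\sum_f\sum_{\boldsymbol x_f}\beta_f(\boldsymbol x_f)\log\frac{\beta_f(\boldsymbol x_f)}{f(\boldsymbol x_f)}-\sum_e\sum_{x_e}\beta_e(x_e)\log\beta_e(x_e),
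\qquad
F^*_{\mathrm p}\triangleq\min_{\mathcal B(\mathsf N)}F_{\mathrm p}. \tag{4}
$$

The belief vectors form a compact set on which $F_{\mathrm p}$ is continuous. The subset $\mathcal B(\mathsf N)$ is closed, and by Assumption 2 it contains the point masses of some configuration. So the minimum exists. In [5], $F_{\mathrm p}$ and $\mathcal B(\mathsf N)$ are written $F^{(1)}_{\mathrm{B,p},\mathsf N}$ and $\mathcal B_{\mathcal F}(\mathsf N)$.

### B. The Dual Formulation

**Definition 5.** A *dual point* $(\boldsymbol\gamma,\boldsymbol\lambda)$ consists of a PMF $\gamma_e$ on $\mathcal X_e$ and a function $\lambda_e:\mathcal X_e\to\mathbb R$ for each edge $e=(f_i,f_j)$. Its messages are

$$
\mu_{e\to f_i}\triangleq\exp(\lambda_e)\sqrt{\gamma_e},\qquad
\mu_{e\to f_j}\triangleq\exp(-\lambda_e)\sqrt{\gamma_e},
\qquad\text{so that}\qquad
\mu_{e\to f_i}\cdot\mu_{e\to f_j}=\gamma_e. \tag{5}
$$

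Its belief vector $\boldsymbol b$, defined when all $Z_f$ are positive, is given by

$$
Z_f\triangleq\sum_{\boldsymbol x_f}f(\boldsymbol x_f)\prod_{e\in\partial f}\mu_{e\to f}(x_e),
\qquad
b_f(\boldsymbol x_f)\triangleq\frac{f(\boldsymbol x_f)}{Z_f}\prod_{e\in\partial f}\mu_{e\to f}(x_e). \tag{6}
$$

The dual objective and its inner supremum, both with values in $(-\infty,\infty]$, are

$$
F_{\mathrm d}(\boldsymbol\gamma,\boldsymbol\lambda)\triangleq-\sum_f\log Z_f,
\qquad
\hat F_{\mathrm d}(\boldsymbol\gamma)\triangleq\sup_{\boldsymbol\lambda}F_{\mathrm d}(\boldsymbol\gamma,\boldsymbol\lambda).
$$

Let $F^{\mathrm{alt},*}_{\mathrm d}$ be the infimum of $\hat F_{\mathrm d}$ over all $\boldsymbol\gamma$, and let $F^*_{\mathrm d}$ be its infimum over the $\boldsymbol\gamma$ with positive entries.

The following identity connects the two formulations.

**Lemma 6.** *Let $\boldsymbol\beta\in\mathcal B(\mathsf N)$, and let $(\boldsymbol\gamma,\boldsymbol\lambda)$ be a dual point with $\gamma_e(x_e)>0$ whenever $\beta_e(x_e)>0$. Then $\boldsymbol b$ is defined and, with all terms finite,*

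$$
F_{\mathrm p}(\boldsymbol\beta)+\sum_eD(\beta_e\|\gamma_e)=F_{\mathrm d}(\boldsymbol\gamma,\boldsymbol\lambda)+\sum_fD(\beta_f\|b_f). \tag{7}
$$

*Proof.* If $\beta_f(\boldsymbol x_f)>0$, then $\beta_e(x_e)>0$, and hence $\mu_{e\to f}(x_e)>0$, for all $e\in\partial f$. Thus $Z_f>0$ and $b_f(\boldsymbol x_f)>0$. Now

$$
\begin{aligned}
\sum_f\sum_{\boldsymbol x_f}\beta_f\log\frac{\beta_f}{f}
&\overset{(a)}=\sum_f\Bigl(D(\beta_f\|b_f)-\log Z_f+\sum_{e\in\partial f}\sum_{x_e}\beta_{f,e}\log\mu_{e\to f}\Bigr)\\
&\overset{(b)}=\sum_fD(\beta_f\|b_f)+F_{\mathrm d}(\boldsymbol\gamma,\boldsymbol\lambda)+\sum_e\sum_{x_e}\beta_e\log\gamma_e .
\end{aligned}
$$

Step $(a)$ uses (6). Step $(b)$ uses (5) and the fact that both ends of $e$ have marginal $\beta_e$. Subtracting $\sum_e\sum_{x_e}\beta_e\log\gamma_e$ from both sides gives (7). ∎

**Proposition 7.** *We have*

$$
-\infty<F^{\mathrm{alt},*}_{\mathrm d}\le F^*_{\mathrm d}\le F^*_{\mathrm p}. \tag{8}
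$$

*Proof.* At $\boldsymbol\lambda=\boldsymbol 0$ we have $Z_f\le\sum_{\boldsymbol x_f}f(\boldsymbol x_f)$ for every $\boldsymbol\gamma$, which gives the first inequality. The second holds by definition. For the third, let $\boldsymbol\beta$ attain $F^*_{\mathrm p}$. By (7), every positive $\boldsymbol\gamma$ satisfies $\hat F_{\mathrm d}(\boldsymbol\gamma)\le F^*_{\mathrm p}+\sum_eD(\beta_e\|\gamma_e)$. Let $\gamma_e\to\beta_e$ and use (1). ∎

### C. Optimizing Sequences and the Restricted S-NFG

**Definition 8.** A sequence of dual points $(\boldsymbol\gamma^{(t)},\boldsymbol\lambda^{(t)})$ is *optimizing* if $\hat F_{\mathrm d}(\boldsymbol\gamma^{(t)})$ and $F_{\mathrm d}(\boldsymbol\gamma^{(t)},\boldsymbol\lambda^{(t)})$ are finite and both tend to $F^{\mathrm{alt},*}_{\mathrm d}$.

Such sequences exist because $F^{\mathrm{alt},*}_{\mathrm d}$ is finite. For any sequence of dual points, $\boldsymbol\mu^{(t)}$ and $\boldsymbol b^{(t)}$ denote its messages and beliefs. The beliefs are defined whenever $F_{\mathrm d}$ is finite.

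**Definition 9.** Given $\boldsymbol\beta\in\mathcal B(\mathsf N)$, let $\mathcal X'_e$ be the support of $\beta_e$.

1. The S-NFG $\mathsf N_{\boldsymbol\beta}$ arises from $\mathsf N$ by replacing each $f(\boldsymbol x_f)$ with $f(\boldsymbol x_f)\prod_{e\in\partial f}[x_e\in\mathcal X'_e]$.
2. The map $R_{\boldsymbol\beta}$ sets each message $\mu_{e\to f}$ to zero outside $\mathcal X'_e$ and rescales it to sum to one. It is defined when no message vanishes on all of $\mathcal X'_e$.

## IV. An Example with a Single Cycle

This section shows why the fixed-point property is stated through limits, both here and in [5]. It is not used in any proof.

**Example 10.** We attach one edge to the graph of [5, Example 32]. All three alphabets are $\{1,2\}$, and

$$
f_1(x_1,x_2)=[x_1\le x_2],\qquad f_2(x_1,x_2,x_3)=[x_1=x_2=x_3],\qquad f_3(x_3)=1 .
$$

Local consistency forces $\beta_{f_1}$ onto the diagonal. The node and edge entropies then cancel, so $F_{\mathrm p}=0$ on $\mathcal B(\mathsf N)$.

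Let every $\gamma_e$ be uniform, and put $\lambda^{(t)}_1=(-t,0)$, $\lambda^{(t)}_2=(t,0)$, $\lambda^{(t)}_3=(0,0)$. Then $F_{\mathrm d}=-\log\bigl(1+\exp(-t)/2\bigr)\to0$, and $\hat F_{\mathrm d}(\boldsymbol\gamma)=0$ by (7). By Item 1 of Theorem 13 below, the sequence is optimizing. The limiting edge beliefs are uniform, so $\mathsf N_{\boldsymbol\beta}=\mathsf N$.

The normalized messages entering $f_2$ along edges $1$ and $2$ tend to $(1,0)$ and $(0,1)$. The updated message toward $f_3$ equals $(1/2,1/2)$ for every $t$, but its normalization constant $C_{3\to f_3}$ vanishes at the limit. Thus the updates can converge even though the update is undefined at the limiting messages.

## V. The Proof for General S-NFGs

We first study limits of beliefs and then limits of messages. The theorem follows by combining the two lemmas with (8).

**Lemma 11.** *Consider dual points with $\hat F_{\mathrm d}(\boldsymbol\gamma^{(t)})<\infty$ and*

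$$
\delta_t\triangleq\hat F_{\mathrm d}(\boldsymbol\gamma^{(t)})-F_{\mathrm d}(\boldsymbol\gamma^{(t)},\boldsymbol\lambda^{(t)})\to0 .
$$

*If $\boldsymbol b^{(t)}\to\boldsymbol\beta$, then $\boldsymbol\beta\in\mathcal B(\mathsf N)$ and*

$$
F_{\mathrm p}(\boldsymbol\beta)+\sum_eD(\beta_e\|\gamma^{(t)}_e)-F_{\mathrm d}(\boldsymbol\gamma^{(t)},\boldsymbol\lambda^{(t)})\to0. \tag{9}
$$

*Proof.* Fix $e=(f_i,f_j)$, $x\in\mathcal X_e$, and $s>0$. Adding $\log s$ to $\lambda^{(t)}_e(x)$ changes only $Z_{f_i}$ and $Z_{f_j}$, and it multiplies their product by

$$
\Bigl(1+(s-1)\,b^{(t)}_{f_i,e}(x)\Bigr)\Bigl(1+(s^{-1}-1)\,b^{(t)}_{f_j,e}(x)\Bigr).
$$

This factor is at least $\exp(-\delta_t)$, because $F_{\mathrm d}$ can rise by at most $\delta_t$. Letting $t\to\infty$ gives

$$
\Bigl(1+(s-1)\,\beta_{f_i,e}(x)\Bigr)\Bigl(1+(s^{-1}-1)\,\beta_{f_j,e}(x)\Bigr)\ge1,\qquad s>0 .
$$

Equality holds at $s=1$. The derivative there, which is $\beta_{f_i,e}(x)-\beta_{f_j,e}(x)$, must therefore vanish. Hence $\boldsymbol\beta\in\mathcal B(\mathsf N)$.

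If $\beta_e(x)>0$, then for large $t$ we have $b^{(t)}_{f_i,e}(x)>0$, and so $\gamma^{(t)}_e(x)>0$ by (5) and (6). Thus, for large $t$, Lemma 6 applies to the fixed vector $\boldsymbol\beta$ and the $t$-th dual point. It shows that the expression in (9) equals $\sum_fD(\beta_f\|b^{(t)}_f)$, which tends to zero by (1). ∎

**Lemma 12.** *Consider dual points with $\boldsymbol b^{(t)}\to\boldsymbol\beta\in\mathcal B(\mathsf N)$ and $\gamma^{(t)}_e\to\beta_e$ for all $e$. Then the collections*

$$
\boldsymbol\nu^{(t)}\triangleq R_{\boldsymbol\beta}(\boldsymbol\mu^{(t)}),\qquad
R_{\boldsymbol\beta}\bigl(\mathrm{SPA}_{\mathsf N}(\boldsymbol\mu^{(t)})\bigr),\qquad
\mathrm{SPA}_{\mathsf N_{\boldsymbol\beta}}(\boldsymbol\nu^{(t)}) \tag{10}
$$

*are defined for large $t$. Along a subsequence they have a common limit, which solves the fixed-point equations of $\mathsf N_{\boldsymbol\beta}$.*

*Proof.* For large $t$, each $\gamma^{(t)}_e$ is positive on $\mathcal X'_e$, and so are both messages on $e$. We suppress $t$. Let $e$ have ends $f$ and $h$. By (2), (5), and (6), for $x\in\mathcal X'_e$,

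$$
U_{e\to f}(x)=\frac{Z_h\,b_{h,e}(x)}{\mu_{e\to h}(x)}=Z_h\,r(x)\,\mu_{e\to f}(x),
\qquad
r(x)\triangleq\frac{b_{h,e}(x)}{\gamma_e(x)}\to1. \tag{11}
$$

Hence the second collection in (10) is defined for large $t$, with entries $r(x)\nu_{e\to f}(x)/\sum_{y\in\mathcal X'_e}r(y)\nu_{e\to f}(y)$. Since $\nu_{e\to f}$ is a PMF, these entries differ from $\nu_{e\to f}(x)$ by $o(1)$.

The third collection has the same form, except that the sum defining $b_{h,e}(x)$ omits every $\boldsymbol z_h$ with some $z_{e'}\notin\mathcal X'_{e'}$. Each omitted term tends to $\beta_h(\boldsymbol z_h)=0$, so again $r\to1$.

By compactness, $\boldsymbol\nu^{(t)}$ converges along a subsequence to some $\boldsymbol\nu^*$, and the other two collections then have the same limit. On $\mathsf N_{\boldsymbol\beta}$, at the messages $\boldsymbol\nu^{(t)}$, we have $U_{e\to f}=C_{e\to f}\cdot\mathrm{SPA}_{\mathsf N_{\boldsymbol\beta}}(\boldsymbol\nu^{(t)})_{e\to f}$. As $U$ and $C$ are polynomials in the messages, passing to the limit gives (3) at $\boldsymbol\nu^*$. ∎

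**Theorem 13 (Huang and Vontobel [5]).** *Let $\mathsf N$ satisfy Assumption 2, and take any optimizing sequence. Its beliefs have a limit point, and every limit point $\boldsymbol\beta$ has the properties in Items 2–4.*

1. *We have $F^{\mathrm{alt},*}_{\mathrm d}=F^*_{\mathrm d}=F^*_{\mathrm p}=\lim_tF_{\mathrm p}(\boldsymbol b^{(t)})$.*
2. *The vector $\boldsymbol\beta$ lies in $\mathcal B(\mathsf N)$ and $F_{\mathrm p}(\boldsymbol\beta)=F^*_{\mathrm p}$. Along any subsequence with $\boldsymbol b^{(t)}\to\boldsymbol\beta$, we have $\gamma^{(t)}_e\to\beta_e$ for all $e$.*
3. *The Bethe free energy function of $\mathsf N_{\boldsymbol\beta}$ also has minimum $F^*_{\mathrm p}$, attained at $\boldsymbol\beta$.*
4. *Along a further subsequence, the three collections in (10) have a common limit, which solves the fixed-point equations (3) of $\mathsf N_{\boldsymbol\beta}$.*

*Proof.* Limit points exist by compactness. Pass to a subsequence with $\boldsymbol b^{(t)}\to\boldsymbol\beta$. Lemma 11 gives $\boldsymbol\beta\in\mathcal B(\mathsf N)$, and so

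$$
F^*_{\mathrm p}\le F_{\mathrm p}(\boldsymbol\beta)\le F_{\mathrm p}(\boldsymbol\beta)+\lim_t\sum_eD(\beta_e\|\gamma^{(t)}_e)
\overset{(a)}=F^{\mathrm{alt},*}_{\mathrm d}\overset{(b)}\le F^*_{\mathrm d}\overset{(b)}\le F^*_{\mathrm p}.
$$

Step $(a)$, including the existence of the limit, is (9), and the steps $(b)$ are (8). Equality therefore holds throughout. Together with (1), this proves Item 2 and the first two equalities of Item 1. The last equality of Item 1 follows because $F_{\mathrm p}$ is continuous on the compact set of belief vectors and equals $F^*_{\mathrm p}$ at every limit point.

Extending beliefs by zero identifies $\mathcal B(\mathsf N_{\boldsymbol\beta})$ with a subset of $\mathcal B(\mathsf N)$. This subset contains $\boldsymbol\beta$, and the two Bethe free energy functions agree on it, which gives Item 3. Item 4 is Lemma 12. ∎

The statements in [5] use iterated limits over three indices. They follow from Theorem 13 by selecting a diagonal sequence.

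**Corollary 14.** *Let $\mathsf N$ satisfy Assumption 2, and let the dual points $(\boldsymbol\gamma^{(m)},\boldsymbol\lambda^{(m,n,k)})$ satisfy*

$$
\lim_n\lim_kF_{\mathrm d}(\boldsymbol\gamma^{(m)},\boldsymbol\lambda^{(m,n,k)})=\hat F_{\mathrm d}(\boldsymbol\gamma^{(m)})<\infty,
\qquad
\lim_m\hat F_{\mathrm d}(\boldsymbol\gamma^{(m)})=F^{\mathrm{alt},*}_{\mathrm d}. \tag{12}
$$

*Then $\lim_m\limsup_n\limsup_kF_{\mathrm p}(\boldsymbol b^{(m,n,k)})=F^*_{\mathrm p}$. After passing to subsequences of the indices, $\boldsymbol\beta=\lim_m\lim_n\lim_k\boldsymbol b^{(m,n,k)}$ exists, and Items 2–4 of Theorem 13 hold with these iterated limits.*

*Proof.* The selection is carried out in Appendix A. ∎

To compare with [5], take the sequences of its Definition 17 and put $\boldsymbol\lambda^{(m,n,k)}=\alpha^{(k)}\boldsymbol\lambda^{(n)}$. There $\alpha^{(k)}$ optimizes the scale of $\boldsymbol\lambda^{(n)}$, so the limit over $k$ in (12) lies between $F_{\mathrm d}(\boldsymbol\gamma^{(m)},\boldsymbol\lambda^{(n)})$ and $\hat F_{\mathrm d}(\boldsymbol\gamma^{(m)})$. Hence (12) holds, after discarding finitely many $m$ if necessary. The statements then correspond as follows.

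- Item 1, Item 2, and the first assertion of Corollary 14 give [5, Theorem 57].
- By Item 2, $\mathcal X'_e$ and $\mathsf N_{\boldsymbol\beta}$ are the set $\mathcal S^c_e$ and the graph $\mathsf N'$ of [5]. Item 3 is then [5, Proposition 59].
- By (11), the first two collections in (10) are the normalized messages and the updates of [5, Eqs. (137)–(140)]. Items 2 and 4 thus give [5, Theorem 61].

The same lemmas also reach any prescribed minimizer, even a local one.

**Corollary 15.** *Let $\mathsf N$ satisfy Assumption 2, and let $\boldsymbol\beta$ be a local minimizer of $F_{\mathrm p}$ on $\mathcal B(\mathsf N)$. Put $\gamma_e=\beta_e$ for all $e$, and let $F_{\mathrm d}(\boldsymbol\gamma,\boldsymbol\lambda^{(t)})\to\hat F_{\mathrm d}(\boldsymbol\gamma)$. Then $\boldsymbol b^{(t)}\to\boldsymbol\beta$, and the conclusion of Lemma 12 holds.*

*Proof.* The argument is given in Appendix B. ∎

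## VI. Conclusion

The theorem of Huang and Vontobel follows from the identity (7), once that identity is applied at the limit of the beliefs. The limit is exactly consistent, so the variables $\boldsymbol\lambda$ cancel edge by edge, however large they become. A single chain of inequalities then gives both duality statements, the optimality of the limit, and the convergence of $\boldsymbol\gamma$. The statement about messages reduces to the ratio (11).

## Appendix A: Proof of Corollary 14

Let $u^{(m,n,k)}$ be any bounded family of vectors. Pass to a subsequence of $k$ for each $(m,n)$, then of $n$ for each $m$, and then of $m$, so that $u^{(m)}\triangleq\lim_n\lim_ku^{(m,n,k)}$ and $\lim_mu^{(m)}$ exist. This preserves (12).

For each $m$, choose $n_m$ and then $k_m$ so large that, at $(m,n_m,k_m)$, the vector $u$ is within $1/m$ of $u^{(m)}$ and $F_{\mathrm d}$ is within $1/m$ of $\hat F_{\mathrm d}(\boldsymbol\gamma^{(m)})$. This gives an optimizing sequence along which $u$ tends to its iterated limit.

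Taking $u=(\boldsymbol\gamma,\boldsymbol b)$ and applying Theorem 13 gives $\boldsymbol\beta$ and Items 2 and 3. For large $m$, each $\gamma^{(m)}_e$ is positive on $\mathcal X'_e$. The collections (10) are then defined for all $n$ and $k$, because any $\boldsymbol z_h$ with $\beta_h(\boldsymbol z_h)>0$ contributes a positive term to (2). Repeating the selection with these collections appended to $u$ gives Item 4.

Finally, return to the original family and put $L_m\triangleq\limsup_n\limsup_kF_{\mathrm p}(\boldsymbol b^{(m,n,k)})$. There are arbitrarily large $n$, each with arbitrarily large $k$, at which $F_{\mathrm p}$ is within $1/m$ of $L_m$. Choose such a pair at which $F_{\mathrm d}$ is also within $1/m$ of $\hat F_{\mathrm d}(\boldsymbol\gamma^{(m)})$. The resulting sequence is optimizing, so Item 1 gives $L_m\to F^*_{\mathrm p}$. ∎

## Appendix B: Proof of Corollary 15

We use the convex upper bound behind the double-loop algorithm of [4]. For $\boldsymbol\beta'\in\mathcal B(\mathsf N)$, put

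$$
G(\boldsymbol\beta')\triangleq F_{\mathrm p}(\boldsymbol\beta')+\sum_eD(\beta'_e\|\beta_e)\in(-\infty,\infty].
$$

The edge entropies cancel, so $G$ is convex. Moreover, $G\ge F_{\mathrm p}$, with equality at $\boldsymbol\beta$. Thus $\boldsymbol\beta$ is a local, and hence a global, minimizer of $G$.

By Lemma 6, $\hat F_{\mathrm d}(\boldsymbol\gamma)\le F_{\mathrm p}(\boldsymbol\beta)$. Conversely, let $\boldsymbol\beta'$ be a limit point of $\boldsymbol b^{(t)}$. Lemma 11 gives $\boldsymbol\beta'\in\mathcal B(\mathsf N)$ and

$$
\hat F_{\mathrm d}(\boldsymbol\gamma)=G(\boldsymbol\beta')\ge G(\boldsymbol\beta)=F_{\mathrm p}(\boldsymbol\beta).
$$

Therefore, by (7),

$$
\sum_fD(\beta_f\|b^{(t)}_f)=F_{\mathrm p}(\boldsymbol\beta)-F_{\mathrm d}(\boldsymbol\gamma,\boldsymbol\lambda^{(t)})\to0 .
$$

Now (1) gives $\boldsymbol b^{(t)}\to\boldsymbol\beta$, and Lemma 12 applies. ∎

## References

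[1] F. R. Kschischang, B. J. Frey, and H.-A. Loeliger, "Factor graphs and the sum-product algorithm," *IEEE Trans. Inf. Theory*, vol. 47, no. 2, pp. 498–519, 2001.

[2] G. D. Forney, "Codes on graphs: normal realizations," *IEEE Trans. Inf. Theory*, vol. 47, no. 2, pp. 520–548, 2001.

[3] J. S. Yedidia, W. T. Freeman, and Y. Weiss, "Constructing free-energy approximations and generalized belief propagation algorithms," *IEEE Trans. Inf. Theory*, vol. 51, no. 7, pp. 2282–2312, 2005.

[4] T. Heskes, "Stable fixed points of loopy belief propagation are local minima of the Bethe free energy," in *Advances in Neural Information Processing Systems 15*, 2003, pp. 359–366.

[5] Y. Huang and P. O. Vontobel, "On the relationship between the global minimum of the Bethe free energy function of a factor graph and sum-product algorithm fixed points," long version of a paper in *Proc. IEEE Inf. Theory Workshop*, 2022. Available: https://staff.ie.cuhk.edu.hk/~vpascal/students/huang_vontobel_itw2022_long.pdf

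[6] E. Riegler, G. E. Kirkelund, C. Navarro Manchón, M.-A. Badiu, and B. H. Fleury, "Merging belief propagation and the mean field approximation: A free energy approach," arXiv:1112.0467.

[7] D. Straszak and N. K. Vishnoi, "Belief propagation, Bethe approximation and polynomials," arXiv:1708.02581.

[8] M. Chertkov, V. Chernyak, and Y. Maximov, "Gauges, loops, and polynomials for partition functions of graphical models," arXiv:1811.04713.

[9] M. J. Wainwright, T. S. Jaakkola, and A. S. Willsky, "Tree-based reparameterization framework for analysis of sum-product and related algorithms," *IEEE Trans. Inf. Theory*, vol. 49, no. 5, pp. 1120–1146, 2003.

[10] I. Csiszár, "I-divergence geometry of probability distributions and minimization problems," *Ann. Probab.*, vol. 3, no. 1, pp. 146–158, 1975.

[11] S. Della Pietra, V. Della Pietra, and J. Lafferty, "Inducing features of random fields," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 19, no. 4, pp. 380–393, 1997.
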